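\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{How Hard Can the Softmax Be?\\
Minimax Limits for Floored R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutta, Askin and Dunsche audit R\'enyi differential privacy by estimating,
from $n$ outputs, a R\'enyi divergence whose denominator is floored at a level
$\tau$ by a softmax of sharpness $\beta$. We determine how far this softmax can
be hardened, whatever the estimator. We consider integer orders,
$\beta\ge1/\tau$, and $s$-H\"older densities on $\R^d$ that obey a growth and a
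tail condition but may vanish. Let $\delta_*=(\tau\log n/n)^{s/(2s+d)}$. We find
the minimax error up to constants when $\beta\delta_*$ is polynomially small,
and up to a factor $n^{o(1)}$ whenever $\beta\delta_*$ tends to $0$ or $\infty$.
For a small fixed floor, compact support and $\beta\asymp n^w$, the parametric
rate is attainable exactly when $w\le(4s-d)/(8s+2d)$. Beyond that point the
error exponent passes through infinitely many linear phases, and at
$w=s/(2s+d)$ it drops discontinuously. If $\beta\tau\to\infty$, our lower
bounds extend to every continuous approximation of the maximum that is as
accurate as the softmax, up to a polylogarithmic shift in the location of the
drop.
\end{abstract}

\section{Introduction}

R\'enyi differential privacy (RDP) \cite{Mironov} limits the R\'enyi divergence
between the output densities $p,q$ of an algorithm on adjacent databases. An
auditor who can only run the algorithm has to learn about this divergence from
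samples. The main obstacle is that $q$ appears in a denominator and can be
arbitrarily small. Kutta, Askin and Dunsche \cite{KAD} therefore raise $q$ to a
floor $\tau$. Since the maximum is not differentiable, they implement the floor
by a softmax with a sharpness parameter $\beta$. The floored divergence never
exceeds the true one, so a lower confidence bound for it is also a lower bound
for the privacy parameter.

The auditor would like $\tau$ to be small and $\beta$ to be large, because less
of the divergence is then discarded. The analysis in \cite{KAD} concerns one
plug-in estimator and lets $1/\tau$ and $\beta$ grow like a small power of the
sample size. It leaves open whether a better estimator, or a better smoothing
of the maximum, could cope with a much harder floor.

We answer this question by matching upper and lower bounds, for integer orders
and a class of H\"older densities that need not be bounded away from zero. A
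fixed softmax gives a smooth functional and the hard maximum a nonsmooth one,
so one might expect the error exponent to move continuously from one rate to
the other. It does not. As $\beta$ grows, the error is governed in turn by the
linear, quadratic, cubic and all higher terms of a Taylor expansion. These
phases accumulate where $1/\beta$ equals the uniform accuracy of density
estimation at the floor. There the error increases by a power of $n$, while
$\beta$ changes by a factor that may diverge arbitrarily slowly.

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:main} the
results. Section~\ref{sec:cons} draws consequences for the method of
\cite{KAD}, and Section~\ref{sec:rel} discusses earlier work. The theorems are
proved in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Privacy definitions and floors}

For $\lambda>1$, a density $p$ and a nonnegative function $q$ on $\R^d$, put
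\[
D_\lambda(p,q):=\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}.
\]
An algorithm is $(\lambda,\ve)$-RDP if $D_\lambda(p,q)\le\ve$ whenever $p,q$ are
its output densities on adjacent databases. The softmax floor of \cite{KAD} is
\[
t_\tau:=\beta^{-1}\log\big(e^{\beta t}+e^{\beta\tau}\big),
\qquad\text{and it satisfies}\qquad
0\le t_\tau-\max(t,\tau)\le\frac{\log2}\beta .
\]
In particular $D_\lambda(p,q_\tau)\le D_\lambda(p,q)$. We compare the softmax
with all equally accurate substitutes.

\begin{definition}
A continuous function $g:[0,\infty)\to\R$ is an \emph{admissible floor} for
$(\tau,\beta)$ if $|g(t)-\max(t,\tau)|\le(\log2)/\beta$ for all $t\ge0$.
\end{definition}

We always take $\beta\ge1/\tau$. Then $g(t)$ lies between two absolute positive
multiples of $t+\tau$.

\subsection{Problem formulation}

Let $\lfloor s\rfloor$ be the largest integer strictly below $s>0$.

\begin{definition}
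The class $\mathcal H(s,L)$ consists of the densities $f$ on $\R^d$ such that
\begin{itemize}
\item[(H1)] the partial derivatives of orders $0,\dots,\lfloor s\rfloor$ are
bounded by $L$, and those of order $\lfloor s\rfloor$ are H\"older continuous
with exponent $s-\lfloor s\rfloor$ and constant $L$;
\item[(H2)] $f(y)\le L(f(x)+|x-y|^s)$ for all $x,y$;
\item[(H3)] $f(x)\le Le^{-|x|/L}$ for all $x$.
\end{itemize}
\end{definition}

For $s\le2$, the growth condition (H2) follows from (H1) and $f\ge0$ after
enlarging $L$. For $s>2$ it is a flatness condition in the spirit of \cite{RS}.
A Gaussian density belongs to the class for every $s$, and a Laplace density
for $s\le1$, if $L$ is large enough.

The auditor sees independent samples $X_1,\dots,X_n\sim p$ and
$Y_1,\dots,Y_n\sim q$. For a class $\mathcal F$ of densities and a fixed level
$\alpha\in(0,1/4]$, define the minimax error
\[
R_n(g):=\inf\Big\{r\ge0:\ \text{some estimator }\hat D\text{ has }
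\sup_{p,q\in\mathcal F}\PR\big(|\hat D-D_\lambda(p,g\circ q)|>r\big)\le\alpha\Big\}.
\]
For the softmax we write $R_n$. This quantity also measures the tightness of
statistical lower bounds. If $\hat D$ has error at most $r$, then $\hat D-r$ is a
lower bound for $D_\lambda(p,q)$ that lies within $2r$ of $D_\lambda(p,q_\tau)$.
Conversely, a lower bound within $r$ of $D_\lambda(p,q_\tau)$ is an estimator
with error at most $r$. Our task is to find $R_n$ as a function of $n$, $\tau$
and $\beta$.

\section{Minimax bounds for the floored divergence}\label{sec:main}

\subsection{The scales of the problem}

Put $\gamma:=s/(2s+d)$ and
\[
\delta:=\Big(\frac\tau n\Big)^\gamma,\qquad
\delta_*:=\Big(\frac{\tau\log n}n\Big)^\gamma,\qquad
V:=\int_{|x|\le1}\Big(1+\frac{|x|^s}\tau\Big)^{1-\lambda}dx,\qquad
N:=V\delta^{-d/s}.
\]
Here $\delta$ and $\delta_*$ are the pointwise and uniform accuracies of a kernel
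estimator where the density is about $\tau$. The number $V$ is the order of the
smallest volume that can carry most of the integral
$\int p^\lambda q_\tau^{1-\lambda}$, and $N$ counts the kernel windows in that
volume. For $\tau\le1/2$,
\[
V\asymp\tau^\kappa,\qquad\kappa:=\min(\lambda-1,d/s),
\]
with an extra factor $\log(1/\tau)$ if $\lambda-1=d/s$. For integers $m\ge1$ let
\begin{equation}\label{eq:Psi}
\theta_m:=\frac{sm}{(2s+d)m-d},\qquad
\Psi_m:=\frac{(\beta\delta)^mN^{-\theta_m}}{\beta\tau},\qquad
\Psi:=\sup_{m\ge1}\Psi_m .
\end{equation}
The sequence $\theta_m$ is strictly convex and decreases from $\theta_1=1/2$ to
$\gamma$. The first term is $\Psi_1=(n\tau V)^{-1/2}$.

The following heuristic explains \eqref{eq:Psi}. Perturb $q\approx\tau$ by
$Va^{-d/s}$ bumps of width $a^{1/s}$ and random height at most $a$. Each bump
has squared signal-to-noise ratio $na^{2+d/s}/\tau$. Two laws for the heights
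that share their first $m-1$ moments cannot be told apart if
$Va^{-d/s}(na^{2+d/s}/\tau)^m$ is small, that is, if $a$ is below
\begin{equation}\label{eq:am}
a_m:=\big((\tau/n)^m/V\big)^{\theta_m/m}=\delta N^{-\theta_m/m}.
\end{equation}
The $m$-th derivative of the softmax has order $\beta^{m-1}$. The two laws
should therefore give divergences that differ by $\beta^{m-1}a_m^m/\tau=\Psi_m$.

\subsection{Constructing the estimator}\label{sec:est}

Let $\lambda\ge2$ be an integer and $F(a,t):=a^\lambda t_\tau^{1-\lambda}$. We
estimate $I:=\int F(p,q)$. Integrals are restricted to a ball $B$, specified in
Appendix~\ref{app:dens}. Fix a Lipschitz kernel $K$ supported in the unit ball,
with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$.
Write $K_h=h^{-d}K(\cdot/h)$ and
\[
h_j:=2^{-j}\delta_*^{1/s},\qquad K^{(0)}:=K_{h_0},\qquad
K^{(j)}:=K_{h_j}-K_{h_{j-1}}\quad(j\ge1).
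\]
From the first half of each sample, compute kernel estimators $\hat p,\hat q$
with bandwidth $h_0$. Expand $F$ around $(\hat p(x),\hat q(x))$ up to an order
$M$, with coefficients
$F_{ik}:=\partial_a^i\partial_t^kF(\hat p,\hat q)/(i!\,k!)$. The term of order
zero is known. A term of order $m=i+k\ge1$ has the form
\begin{equation}\label{eq:T}
T=\int_BF_{ik}\prod_{l=1}^m(f_l-\hat f_l),\qquad
f_1=\dots=f_i=p,\quad f_{i+1}=\dots=f_m=q,
\end{equation}
and is estimated from the second halves. For $m=1$ we replace
$\int_BF_{ik}f_1$ by a sample mean.

For $m\ge2$, split each second half into $m$ blocks of equal size, discarding
any remainder. Let $Z_{l,j}(x)$ be the average of $K^{(j)}(x-\cdot)$ over the
$l$-th block drawn from $f_l$, minus $\hat f_l(x)$ if $j=0$. For
$\mathbf j\in\N_0^m$ and nonempty $S\subset\{1,\dots,m\}$, put
\[
T_{\mathbf j}:=\int_BF_{ik}\prod_{l=1}^mZ_{l,j_l},\qquad
\mathsf b(\mathbf j):=\prod_{l=1}^mh_{j_l}^s,\qquad
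\mathsf v_S(\mathbf j):=\prod_{l\notin S}h_{j_l}^s\cdot
\Big(\frac{\min_{l\in S}h_{j_l}^d}V\prod_{l\in S}\frac{m\tau}{nh_{j_l}^d}\Big)^{1/2}.
\]
Up to a common factor, $\mathsf b$ bounds the mean of $T_{\mathbf j}$ and the
$\mathsf v_S$ bound its noise. We keep a product of scales only if the former
exceeds the latter:
\[
\hat T:=\sum_{\mathbf j\in\mathcal J}T_{\mathbf j},\qquad
\mathcal J:=\{\mathbf j:\ \mathsf b(\mathbf j)>\max_S\mathsf v_S(\mathbf j)\}.
\]
The set $\mathcal J$ is deterministic, and the singletons $S$ show that it is
finite. Summing over all orders up to $M$ gives $\hat I$. We set
$\hat D=(\log\hat I)/(\lambda-1)$ if $\hat I>0$, and $\hat D=0$ otherwise.

\subsection{Theoretical guarantees}

Below, $L_0$ and $\tau_0\le1/2$ are positive constants that depend only on
$s,d,\lambda$.

\begin{assumption}\label{ass}
The parameters $s>0$, $d\ge1$ and $L\ge L_0$ are fixed. The sequences
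$\tau=\tau_n$ and $\beta=\beta_n$ satisfy $1/n\le\tau\le\tau_0$ and
$1/\tau\le\beta<\infty$ for large $n$. Moreover, either
\begin{itemize}
\item[(a)] $\mathcal F=\mathcal H(s,L)$ and $\tau\le(\log n)^{-d}$ for large
$n$, or
\item[(b)] $\mathcal F$ consists of the members of $\mathcal H(s,L)$ supported in
the unit ball.
\end{itemize}
\end{assumption}

Case (a) covers unbounded supports with a polynomially small floor, as in
\cite{KAD}. Case (b) also allows a fixed floor.

\begin{theorem}\label{thm:main}
Let $\lambda\ge2$ be an integer and let Assumption~\ref{ass} hold. As
$n\to\infty$:
\begin{itemize}
\item[(i)] if $\beta\delta\le n^{-\eta}$ for a fixed $\eta>0$, then
$R_n\asymp\Psi$;
\item[(ii)] if $\beta\delta_*\to0$, then $R_n=n^{o(1)}\,\Psi$;
\item[(iii)] if $\beta\delta_*\to\infty$, then
$R_n=n^{o(1)}\min(1,\delta/\tau)$.
\end{itemize}
The constants in (i) depend only on $s,d,\lambda,L,\alpha,\eta$.
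\end{theorem}

The rates in (ii) and (iii) do not meet. If $\beta\delta_*\to0$ and
$\beta\delta=n^{o(1)}$, then \eqref{eq:Psi} gives
$R_n=n^{o(1)}N^{-\gamma}\delta/\tau$. Crossing the window
$\beta\asymp1/\delta_*$ thus multiplies the error by $N^\gamma n^{o(1)}$. Above
the window, the proof shows that the plain plug-in estimator is already optimal
up to $n^{o(1)}$, provided $\delta_*=o(\tau)$.

The second theorem shows that replacing the softmax does not remove these
limits.

\begin{theorem}\label{thm:lower}
Let $\lambda>1$ be real and let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(1)] For the softmax, the lower bounds in (i), (ii) and (iii) hold.
\item[(2)] Let $\beta\tau\to\infty$ and let $g=g_n$ be any admissible floors. Then
the lower bounds in (i) and (ii) hold for $R_n(g)$. The lower bound in (iii)
holds for $R_n(g)$ if $\beta\min(\delta,\tau)\ge(\log n)^5$.
\end{itemize}
\end{theorem}

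\section{Interpretation of results}\label{sec:cons}

\subsection{Hardening the softmax at a fixed floor}

\begin{corollary}\label{cor:fixed}
Let $\lambda\ge2$ be an integer. Under Assumption~\ref{ass}(b), let $\tau$ be
fixed and $\beta=n^w/\tau$ with $w\ge0$. Then $R_n=n^{-E(w)+o(1)}$, where
\[
E(w)=\min_{m\ge1}\Big\{\frac{sm^2}{(2s+d)m-d}-(m-1)w\Big\}\quad(w<\gamma),
\qquad E(w)=\gamma\quad(w\ge\gamma).
\]
For $w<\gamma$ we have $R_n\asymp n^{-E(w)}$. The function $E$ has infinitely
many linear pieces, and
\[
\lim_{w\uparrow\gamma}E(w)=E(\gamma)+\frac{sd}{(2s+d)^2}.
\]
Moreover, $R_n\asymp n^{-1/2}$ if and only if $w\le(4s-d)/(8s+2d)$.
\end{corollary}

\begin{proof}
Apply part (i) for $w<\gamma$ and part (iii) for $w\ge\gamma$. The $m$-th
expression in the minimum equals $w+m(\gamma-w)+\theta_md/(2s+d)$, the exponent
of $1/\Psi_m$. This gives the limit. Consecutive expressions cross at
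$w=\gamma-(\theta_m-\theta_{m+1})d/(2s+d)$. By strict convexity these points
increase strictly to $\gamma$, and the first is $(4s-d)/(8s+2d)$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$w$ & $[0,\frac16]$ & $[\frac16,\frac7{30}]$ & $[\frac7{30},\frac{17}{70}]$
& $\cdots$ & $w\uparrow\frac14$ & $w\ge\frac14$\\
\midrule
Dominant order $m$ & $1$ & $2$ & $3$ & $\cdots$ & $m\to\infty$ & --\\[2pt]
$E(w)$ & $\frac12$ & $\frac23-w$ & $\frac9{10}-2w$ & $\cdots$ & $\to\frac38$
& $\frac14$\\
\bottomrule
\end{tabular}
\caption{The error exponent of Corollary~\ref{cor:fixed} for $s=2$ and $d=4$.}
\end{table}

\subsection{The range of the normal approximation}

The confidence bound of \cite{KAD} rests on a standard normal approximation to
$\sqrt n(\hat D-D_\lambda(p,q_\tau))/\sigma_n$ that is uniform in $p,q$. By its
definition there, the delta-method variance satisfies
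\begin{equation}\label{eq:sigma}
\sigma_n^2\le C_\lambda I^{-2}\int
\big(p^{2\lambda-1}q_\tau^{2-2\lambda}+p^{2\lambda}q\,q_\tau^{-2\lambda}\big).
\end{equation}

\begin{corollary}\label{cor:clt}
Let $\lambda\ge2$ be an integer. Under Assumption~\ref{ass}, let $\tau=n^{-v}$
and $\beta=n^w$ with $0<v<s/(s+d)$ and $w\ge v$. Put
\[
w_1:=\frac{(4s-d)(1+v)+d\kappa v}{8s+2d}.
\]
If $w<w_1$, then $R_n\asymp(n\tau V)^{-1/2}$. If $w>w_1$, then $R_n$ is larger
than this by a power of $n$, and no estimator admits the above normal
approximation uniformly over $\mathcal F$.
\end{corollary}

\begin{proof}
Since $v<s/(s+d)$, the number $N$ is at least a positive power of $n$. The
ratios $\Psi_{m+1}/\Psi_m=\beta\delta N^{\theta_m-\theta_{m+1}}$ decrease in $m$,
and the first equals $n^{w-w_1+o(1)}$. In particular $w_1<\gamma(1+v)$. For
$w<\gamma(1+v)$, part (i) now gives both statements on $R_n$. For
$w\ge\gamma(1+v)$, part (iii) gives $R_n=n^{o(1)}N^{1/2}\Psi_1$.

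For the last claim it suffices to treat the smaller class (b). With $W$ as in
Lemma~\ref{lem:W}, the integrand in \eqref{eq:sigma} is at most $CW^2/\tau$ and
vanishes outside the unit ball. That lemma gives $\sigma_n^2\le C/(\tau V)$. A
uniform normal approximation would thus force $R_n=O(\Psi_1)$.
\end{proof}

For $s\ge3/2$, class (b) is contained in the Nikol'ski class of \cite{KAD} with
a large enough constant, so the impossibility applies to that class too. For
the choice $\beta=1/\tau$ recommended there and $s>d/4$, the boundary $w=w_1$
reads $v=(4s-d)/(4s+3d-\kappa d)$. The positive half of
Corollary~\ref{cor:clt} is a statement about rates on our class. It does not
assert asymptotic normality.

\section{Related work}\label{sec:rel}

The floored divergence and its use for auditing are due to \cite{KAD}. Later
black-box audits of RDP use variational representations \cite{Kong,Kim}. Kim,
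Varshney and Alabi \cite{Kim} prove nearly matching sample bounds for the
variational objective over a finite-dimensional class of critics, which is a
different target.

Two ends of our problem are classical. Fixed smooth integral functionals can be
estimated at the rate $n^{-1/2}+n^{-4s/(4s+d)}$ \cite{BM,KP,Robins}. R\'enyi
divergences of densities bounded away from zero are treated in \cite{Kri,SP}.
This rate corresponds to $w=0$ in Corollary~\ref{cor:fixed}. For a fixed
functional with a kink, such as the $L^1$-norm in white noise, the rate is
$n^{-s/(2s+d)}$ up to logarithms \cite{LNS,HJM}. This corresponds to
$w\ge\gamma$. Functionals of densities that may vanish are studied in
\cite{HJWW,GL}.

Smoothed maxima are also used in causal inference \cite{Levis,White}. Whitehouse
et al.\ \cite{White} obtain root-$n$ inference with growing $\beta$ under
conditions that include a nuisance error $o_P(\beta^{-1/2}n^{-1/4})$. With an
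error of $n^{-\gamma}$, this sufficient condition reads $w<(2s-d)/(4s+2d)$. The
exact threshold in our model is the larger number $(4s-d)/(8s+2d)$. We are not
aware of earlier matching minimax bounds for a softmax of growing sharpness, or
of the discontinuity in $\beta$.

Our proofs build on known ideas. Expanding around a pilot estimator and
estimating the multilinear terms is the approach of \cite{BM}. Dropping
selected products of scales appears in \cite{KP,Robins}. Lower bounds by moment
matching and polynomial approximation come from \cite{LNS,CL}; see
\cite{HJWW,GL} for the density model and \cite{Tsy} for the reduction to
testing. What we add is control of both arguments at all orders, uniformly in
$\tau$ and $\beta$. The location of the discontinuity comes from the complex
branch points of the softmax (Lemma~\ref{lem:diff}).

\section{Conclusion}

We have determined the statistical cost of hardening the softmax floor of
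\cite{KAD}, for integer orders and the H\"older classes of
Assumption~\ref{ass}. The results concern the floored divergence and say nothing
about its distance from the unfloored one. We have not determined the error
inside the window $\beta\delta_*\asymp1$. Our upper bounds use the smoothness $s$
and do not cover non-integer orders, where $p^\lambda$ has a singularity of its
own, or the full Nikol'ski class.

\appendix

\noindent The positive constants $c,C$ may change from line to line. They depend
on $s,d,\lambda,L,\alpha$ and on fixed auxiliary functions such as $K$. They
never depend on $n,\tau,\beta,g,p,q$, and they depend on $m$, $M$ or $\ve$ only
if a subscript says so. We write $\omega_d$ for the volume of the unit ball. We
use repeatedly that
\begin{equation}\label{eq:basic}
c\tau^{d/s}\le V\le\omega_d,\qquad c(\beta\delta)^{-d/s}\le N\le Cn^2,
\end{equation}
which follows from the definitions, $\beta\tau\ge1$ and $\tau\ge1/n$.

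\subsection{Details on density estimation}\label{app:dens}

In case (b), let $B$ be the unit ball. In case (a), let $B$ be the centered ball
of radius $C\log n$, with $C$ so large that (H3) and $\tau\ge1/n$ give
$\int_{B^c}F(p,q)\le1/n$. In both cases $\tau|B|\le C$. For $f\in\mathcal F$
write
\[
\bar f:=f+\tau,\qquad\mu_f:=(\bar f/\tau)^{1/2}\ge1,\qquad
W:=\bar p^{\,\lambda}\bar q^{\,1-\lambda}.
\]

\begin{lemma}\label{lem:W}
For $p,q\in\mathcal F$ we have $c\le I\le C\tau^{1-\lambda}$, $\int_BW\le CI$ and
$\sup W\le CI/V$.
\end{lemma}

\begin{proof}
Note that $\bar q/2\le q_\tau\le2\bar q$. The upper bound on $I$ follows from
$p\le L$. By (H3), a fixed ball $B_0$ has $p$-mass at least $1/2$. H\"older's
inequality gives $1/2\le I^{1/\lambda}(\int_{B_0}q_\tau)^{1-1/\lambda}$, so
$I\ge c$. Next, $W\le C(p^\lambda\bar q^{\,1-\lambda}+\tau)$, which gives the
second claim.

For the third it remains to show $p(x)^\lambda\bar q(x)^{1-\lambda}V\le CI$ when
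$p(x)>0$. Put $r=(p(x)/(2L))^{1/s}$. For $|y|\le r$, condition (H2) yields
$p(x+y)\ge p(x)/(2L)$ and $\bar q(x+y)\le L\bar q(x)(1+|y|^s/\tau)$. Hence
\[
p(x)^\lambda\bar q(x)^{1-\lambda}\int_{|y|\le r}(1+|y|^s/\tau)^{1-\lambda}dy\le CI .
\]
The same expression over $r<|y|\le1$ is at most
$Cp(x)^\lambda\tau^{1-\lambda}(r^s/\tau)^{1-\lambda}\le Cp(x)\le CI$.
\end{proof}

Let $X\sim f\in\mathcal F$ and $h^s\le\tau$. Conditions (H1) and (H2) give,
respectively,
\begin{equation}\label{eq:kde}
|K_h*f-f|\le Ch^s,\qquad \E K_h(x-X)^2\le C\tau\mu_f(x)^2h^{-d}.
\end{equation}

\begin{lemma}\label{lem:pilot}
If $\delta_*\le\tau$, then with probability at least $1-C/n$,
\begin{equation}\label{eq:pilot}
|\hat p-p|\le C\delta_*\mu_p\quad\text{and}\quad|\hat q-q|\le C\delta_*\mu_q
\qquad\text{on }B.
\end{equation}
\end{lemma}

\begin{proof}
The bias is at most $Ch_0^s=C\delta_*$, and $\tau\log n/(nh_0^d)=\delta_*^2$. For
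fixed $x$ and any fixed $k$, Bernstein's inequality and \eqref{eq:kde} give
$|\hat f(x)-\E\hat f(x)|\le C_k(\delta_*\mu_f(x)+\delta_*^2/\tau)$ outside an
event of probability $n^{-k}$. Take a union bound over a grid in $B$ of
polynomially small mesh. The bound extends to $B$ because $\hat f-\E\hat f$ has
Lipschitz constant $Ch_0^{-d-1}\le n^C$, and because by (H2) the values of
$\mu_f$ at points within distance $\tau^{1/s}$ are comparable.
\end{proof}

\subsection{Properties of the softmax function}

The first lemma bounds the Taylor coefficients from above.

\begin{lemma}\label{lem:taylor}
Let $\lambda\ge2$ be an integer, let \eqref{eq:pilot} hold and let
$\beta\delta_*$ be sufficiently small. Then, on $B$,
\[
|F_{ik}|\,\mu_p^i\mu_q^k\le\frac{C(8\beta)^{i+k}}{\beta\tau}\,W\qquad(i+k\ge1).
\]
The Taylor polynomial of order $M$ around $(\hat p,\hat q)$, evaluated at
$(p,q)$, differs from $F(p,q)$ by at most $(C\beta\delta_*)^{M+1}W$.
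\end{lemma}

\begin{proof}
Fix $x$ and omit it. Consider complex $z$ with $|z-q|\le\mu_q/(4\beta)$, and note
that $\mu_q/\beta\le(\tau\bar q)^{1/2}$. If $q\le3\tau$, then $\mu_q\le2$ and
$|\operatorname{Im}\beta(z-\tau)|\le1/2$. If $q>3\tau$, the radius is at most
$\bar q/8$, so $\operatorname{Re}\beta(z-\tau)\ge\beta\tau\ge1$. In both cases
the derivative $(1+e^{-\beta(z-\tau)})^{-1}$ of the softmax is holomorphic and
bounded by $2$ on the disc. So the softmax extends to the disc, with
\[
|z_\tau-q_\tau|\le\frac{\mu_q}{2\beta}\le
\min\Big(\frac{q_\tau}{\sqrt2},\frac{\bar q}{2\beta\tau}\Big).
\]
Here we used $q_\tau^2\ge\tau\bar q/2$ and $\mu_q\le\bar q/\tau$. Similarly,
$|a-p|\le\mu_p/(4\beta)$ implies
$|a^\lambda-p^\lambda|\le C\bar p^{\,\lambda}/(\beta\tau)$.

Thus $F$ is holomorphic on the product of the two discs, where
$|F-F(p,q)|\le CW/(\beta\tau)$. By \eqref{eq:pilot}, this product contains the
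polydisc around $(\hat p,\hat q)$ with radii $\mu_p/(8\beta)$ and
$\mu_q/(8\beta)$. Cauchy's estimates give the first claim. The terms of order $m$
sum in absolute value to at most $(C\beta\delta_*)^mW$, which gives the second.
\end{proof}

For lower bounds we use finite differences. Let $\lambda>1$, let $g$ be
admissible and put $b:=\beta\tau\ge1$. For $|z|\le b/2$ define
\[
y(z):=\beta\big(g(\tau+z/\beta)-\tau\big),\qquad
G(z):=\int_0^{y(z)}(1+t/b)^{-\lambda}dt .
\]
Then $|y(z)-\max(z,0)|\le\log2$, the integrand lies between $c$ and $C$, and
\begin{equation}\label{eq:G}
g(\tau+z/\beta)^{1-\lambda}=\tau^{1-\lambda}\big(1-(\lambda-1)G(z)/b\big).
\end{equation}
With $\Delta_u^mG(z):=\sum_{i=0}^m(-1)^{m-i}\binom miG(z+iu)$ and $0<r\le b$, let
\[
\Gamma_m(r):=\max\big\{|\Delta_u^mG(z)|:\ 0\le mu\le r,\
[z,z+mu]\subset[-b/2,b/2]\big\}.
\]
This is nondecreasing in $r$. We need three classical facts.
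\begin{itemize}
\item \emph{Whitney's theorem} \cite{Sendov}. A continuous function $G$ on a
compact interval is uniformly within $6\max|\Delta_u^mG(z)|$ of a polynomial of
degree less than $m$. The maximum runs over all differences with nodes in the
interval.
\item \emph{The Markov and Bernstein inequalities} \cite{DL}. If $\deg P<m$, then
$\sup|P'|\le2m^2r^{-1}\sup|P|$ on an interval of length $r$. Also
$\sup_{z\in\mathbb C,|z|\le10}|P|\le C^m\sup_{[-1/2,1/2]}|P|$.
\item \emph{The two-constants theorem} \cite{Ran}. Given an open rectangle
$\Omega\subset\mathbb C$, a compact arc $\mathcal A\subset\Omega$ and a point
$\zeta\in\Omega\setminus\mathcal A$, there is $a\in(0,1)$ such that
$|H(\zeta)|\le(\sup_{\mathcal A}|H|)^a(\sup_\Omega|H|)^{1-a}$ for all bounded
holomorphic $H$ on $\Omega$.
\end{itemize}

\begin{lemma}\label{lem:diff}
There is a constant $C_1\ge1$ such that for all $m\ge1$ and all admissible $g$:
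\begin{itemize}
\item[(a)] $\Gamma_m(r)\ge(r/(2r'))^m\,\Gamma_m(r')$ for $0<r\le r'\le b$;
\item[(b)] $\Gamma_m(r)\ge cr/m^4$ for $C_1m^4\le r\le b$;
\item[(c)] if $g$ is the softmax, then $\Gamma_m(r)\ge c^m\,r\min(1,r)^{m-1}$ for
$0<r\le b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $k=\lceil r'/r\rceil\le2r'/r$. An $m$-th difference with step $ku$ is a
sum of $k^m$ differences with step $u$ and nodes in the same interval.

(b) Choose $P$ of degree less than $m$ with
$\mathcal E:=\sup_{[-r/2,r/2]}|G-P|\le6\Gamma_m(r)$. We may assume
$\mathcal E\le r$. Then $|P|\le Cr$ on this interval, so $|P''|\le Cm^4/r$. For
$0<t\le r/2$ we have $G(t)-2G(0)+G(-t)\ge ct-C$. Therefore
$4\mathcal E\ge ct-C-Cm^4t^2/r$. Let $t$ be a sufficiently small multiple of
$r/m^4$, and then take $C_1$ large.

(c) It suffices to prove $\Gamma_m(1)\ge c^m$. The claim then follows from (a) for
$r\le1$, from monotonicity for $1\le r\le C_1m^4$, and from (b) for larger $r$.

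Now $y(z)=\log(1+e^z)$. Choose $P$ of degree less than $m$ with
$\mathcal E:=\sup_{[-1/2,1/2]}|G-P|\le6\Gamma_m(1)$. We may assume
$\mathcal E\le1$, so $|P|\le C^m$ for $|z|\le10$. We continue $G-P$ once around
the branch point $i\pi$. Put
\[
z(\zeta):=i\pi(1-e^\zeta),\qquad
\Omega:=\{|\operatorname{Re}\zeta|<0.4,\ -1<\operatorname{Im}\zeta<7\}.
\]
On the closure of $\Omega$ we have $2<|z(\zeta)-i\pi|<4.7$. Hence $|z(\zeta)|<10$,
and $z(\zeta)$ has distance more than $1$ from $i\pi+2\pi i\mathbb Z$. It follows
that $|1+e^{z(\zeta)}|\ge1/2$, since otherwise this distance would be at most
$\log2$.

So $\log(1+e^{z(\zeta)})$ has a bounded holomorphic branch $\ell$ on $\Omega$ with
$\ell(0)=\log2$ and $\operatorname{Re}\ell\ge-\log2$. The segment from $0$ to
$2\pi i$ is mapped to a positively oriented circle enclosing exactly one simple
zero of $1+e^z$. Thus $\ell(2\pi i)=\log2+2\pi i$. Define
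\[
H(\zeta):=\int_0^{\ell(\zeta)}(1+t/b)^{-\lambda}dt-P(z(\zeta)),
\]
using the principal power and integrating along a segment, on which
$\operatorname{Re}(1+t/b)\ge1-\log2$. Then $H$ is holomorphic and $|H|\le C^m$,
uniformly in $b\ge1$.

The arc $\mathcal A=\{\operatorname{Log}(1+ix/\pi):|x|\le1/2\}\subset\Omega$
contains $0$ and is mapped onto $[-1/2,1/2]$, so $|H|\le\mathcal E$ on it. The
two-constants theorem gives $|H(2\pi i)|\le\mathcal E^aC^m$ with an absolute
$a\in(0,1)$. On the other hand, $z(2\pi i)=z(0)$, so the polynomial cancels in
\[
H(2\pi i)-H(0)=\frac b{\lambda-1}\Big[\Big(1+\frac{\log2}b\Big)^{1-\lambda}
-\Big(1+\frac{\log2+2\pi i}b\Big)^{1-\lambda}\Big].
\]
The two powers have different moduli, so this expression never vanishes. It is
continuous in $b\ge1$ and tends to $2\pi i$ as $b\to\infty$. Its modulus is
therefore at least $c$. Hence $c\le\mathcal E+\mathcal E^aC^m$, which gives
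$\mathcal E\ge c^m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $A_m:=\min(\tau,m^{\theta_m}a_m)$, with $a_m$ from \eqref{eq:am}. In
Steps 1--4 we show that for a small constant $c_0\in(0,1)$, all admissible $g$
and all $m\ge1$,
\begin{equation}\label{eq:master}
R_n(g)\ge\frac c{2^m\sqrt m}\cdot\frac{\Gamma_m(c_0\beta A_m)}{\beta\tau}.
\end{equation}
Step 5 deduces the theorem.

\textbf{Step 1: Two priors.} Put $A=c_0A_m$. Let $z,u$ attain the maximum in
$\Gamma_m(\beta A)$, which we may assume to be positive, and set
$t_0=\tau+z/\beta$. Let $\Pi_0$ put mass $2^{1-m}\binom mi$ on $iu/\beta$ for even
$i\in\{0,\dots,m\}$, and let $\Pi_1$ do the same for odd $i$. These probability
measures live on $[0,A]$, have equal moments of orders below $m$, and satisfy
$\Pi_0(\{0\})=2^{1-m}$. Every $\xi$ in their supports has
$\tau/2\le t_0\le t_0+\xi\le3\tau/2$. The function
\[
\Phi(t):=\int G(z+\beta\xi t)\,d(\Pi_1-\Pi_0)(\xi),\qquad0\le t\le1,
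\]
has $\Phi(0)=0$ and $|\Phi(1)|=2^{1-m}\Gamma_m(\beta A)$.

We need a smooth bump whose flanks do not cancel the contribution of its
plateau. Fix a smooth $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$
on $[1,\infty)$. For $a\in\{1,2\}$, the function $\psi(x)=\phi(|x|^d-a)$ is
smooth, vanishes for $|x|^d\ge3$, and satisfies
\[
\int\Phi(\psi(x))\,dx=\omega_d\Big(a\Phi(1)+\int_0^1\Phi(\phi(t))\,dt\Big).
\]
For at least one of the two values of $a$, this has modulus at least
$\omega_d|\Phi(1)|/2$. Fix that $\psi$ and put
$Q(\xi):=\int[G(z+\beta\xi\psi(x))-G(z)]\,dx$. Then, on the supports of the
priors,
\begin{equation}\label{eq:gap}
|Q|\le3\omega_d\Gamma_1(\beta A),\qquad\text{while}\qquad
\Big|\int Q\,d\Pi_1-\int Q\,d\Pi_0\Big|\ge\Delta:=\omega_d2^{-m}\Gamma_m(\beta A).
\end{equation}

\textbf{Step 2: The densities.} Fix a smooth $\chi:\R^d\to[0,1]$ equal to $1$ for
$|x|\le3/4$ and to $0$ for $|x|\ge1$. With $k=\lceil s\rceil$ and
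$\rho=(V/\omega_d)^{1/d}/16\le1/16$, define
\[
p(x)=c_p\chi(4x)^k,\qquad U(x)=|x|^s\big(1-\chi(x/(2\rho))\big)^k,\qquad
q_0=\chi^k\,(t_0+c_qU),
\]
where $c_p,c_q$ are normalizing constants. For small $\tau_0$, the constant $c_q$
is bounded above and away from zero. On $|x|\le\rho$ we have $p=c_p$ and
$q_0=t_0$. On the translate of this ball by $x^\circ=(1/2,0,\dots,0)$, we have
$p=0$ and, again for small $\tau_0$, $q_0\ge2\tau$.

Put $h=A^{1/s}$. By \eqref{eq:basic} and $A\le c_0\tau$, we have $h\le\rho/10$ for
small $c_0$. The ball $|x|\le\rho$ then contains $J\ge1$ disjoint balls of radius
$3h$ and centers $x_j$, where $J\asymp Vh^{-d}$. Set
\[
\psi_j(x)=\psi\Big(\frac{x-x_j}h\Big)-\psi\Big(\frac{x-x_j-x^\circ}h\Big),\qquad
q_\xi=q_0+\sum_{j=1}^J\xi_j\psi_j ,
\]
where the $\xi_j$ are i.i.d.\ from $\Pi_0$ or from $\Pi_1$. Each $q_\xi$ is a
density with $q_0/2\le q_\xi\le3q_0$.

All these densities are supported in the unit ball, and they belong to
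$\mathcal H(s,L)$ for a large enough $L_0$. For (H1), the derivatives of $U$ of
order $l$ are bounded by $C_l|x|^{s-l}$, uniformly in $\rho$, and the bumps have
disjoint supports and height at most $h^s$. For (H2), each of $p$, $\chi^k$ and
$\chi^kU$ is the $s$-th power of a function with bounded Lipschitz constant. Such
powers satisfy (H2), and up to its constant (H2) survives sums and
multiplication by factors in $[1/2,3]$. Condition (H3) is clear.

Let $I(\xi)=\int p^\lambda g(q_\xi)^{1-\lambda}$. We have $g(q_\xi)\ge c\tau$ on
$|x|\le2\rho$ and $g(q_\xi)\ge c(\tau+|x|^s)$ on the rest of the support of $p$.
Together with \eqref{eq:G}, this gives
\begin{equation}\label{eq:Ixi}
I(\xi)\le CV\tau^{1-\lambda},\qquad
I(\xi)=I(0)-\frac{(\lambda-1)c_p^\lambda\,\tau^{1-\lambda}Jh^d}b\,\bar Q,\qquad
\bar Q:=\frac1J\sum_{j=1}^JQ(\xi_j).
\end{equation}

\textbf{Step 3: The mixtures are close.} The $X$-sample has the same law under
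both priors. Let $S_j$ be the support of $\psi_j$. Its probability
$P_j=\int_{S_j}q_\xi$ does not depend on $\xi$, and $q_\xi=q_0$ outside
$\bigcup_jS_j$. Condition on which set, if any, contains each $Y_i$. These labels
are independent of $\xi$. Given the labels, the groups of observations in
different sets are independent under both mixtures.

Suppose $S_j$ holds $n_j$ observations. Relative to their conditional law under
$q_0$, their mixture density is
\[
\mathcal L_\iota=\int\prod_{i:\,Y_i\in S_j}
\Big(1+\xi\frac{\psi_j(Y_i)}{q_0(Y_i)}\Big)d\Pi_\iota(\xi),\qquad\iota=0,1.
\]
The atom of $\Pi_0$ at zero gives $\mathcal L_0\ge2^{1-m}$. Under the reference
law, the variables $\psi_j(Y_i)/q_0(Y_i)$ are independent and centered, with
variance at most $Ch^d/(\tau P_j)$. The $l$-th moments of the priors agree for
$l<m$ and differ by at most $A^l$ otherwise. Expanding the product, we bound the
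Kullback--Leibler divergence of the group by
\[
\E\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le
2^{m-1}\sum_{l\ge m}\binom{n_j}l\Big(\frac{CA^2h^d}{\tau P_j}\Big)^l .
\]
Since $\E\binom{n_j}l\le(nP_j)^l/l!$, the divergence between the full mixtures
satisfies
\[
\mathrm{KL}\le J2^{m-1}\sum_{l\ge m}\frac{\nu^l}{l!},\qquad
\nu:=\frac{CnA^2h^d}\tau .
\]
Now $2m+(m-1)d/s=m/\theta_m\ge2m$, so the definition of $A_m$ gives
\[
J(\nu/m)^m\le C^m\,V\Big(\frac n{m\tau}\Big)^mA^{m/\theta_m}\le(Cc_0^2)^m .
\]
Here $C$ does not depend on $c_0$. For small $c_0$ we get $\nu\le m/2$, and then
$\mathrm{KL}\le J(2e\nu/m)^m\le1/50$. We now fix $c_0$. By Pinsker's inequality,
the mixtures are within $1/10$ in total variation.

\textbf{Step 4: The divergences are separated.} Suppose first that under each
prior $\bar Q$ is within $\Delta/4$ of its mean with probability at least $15/16$.
By \eqref{eq:gap}, \eqref{eq:Ixi} and $Jh^d\asymp V$, the values of
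$D_\lambda(p,g\circ q_\xi)$ on these two events lie on opposite sides of an
interval of length $c\Delta/b$. An estimator whose error is below half this length
with probability $3/4$ would give a test whose two error probabilities sum to at
most $5/8$. This contradicts Step 3, so $R_n(g)\ge c\Delta/b$. For $m=1$ both
priors are point masses, so this case applies and
\begin{equation}\label{eq:m1}
R_n(g)\ge c\,\Gamma_1(c_0\beta A_1)/b .
\end{equation}

If the supposition fails, then Chebyshev's inequality, \eqref{eq:gap} and
Lemma~\ref{lem:diff}(a) give
\[
\Delta\le CJ^{-1/2}\Gamma_1(\beta A)\le
CJ^{-1/2}\max(1,A_m/A_1)\,\Gamma_1(c_0\beta A_1).
\]
If $A_1=\tau$, then $A_m\le A_1$. Otherwise $A_1^2=\tau/(nV)$, and
$A_m^2/(JA_1^2)\le C\nu\le Cm$. In both cases \eqref{eq:m1} yields
$\Delta\le C\sqrt m\,b\,R_n(g)$. This proves \eqref{eq:master}.

\textbf{Step 5: Choice of $m$.} In cases (i) and (ii) we have $\beta\delta\to0$
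and $N\to\infty$. For large $n$, therefore, $a_m\le\delta\le1/\beta\le\tau$ and
$A_m\ge a_m$. For each fixed $m$ and large $n$,
\[
\Gamma_m(c_0\beta a_m)\ge c_m(\beta a_m)^m .
\]
For the softmax this is Lemma~\ref{lem:diff}(c). For general $g$ with $b\to\infty$
it follows from parts (a) and (b), with $r'=C_1m^4$. Hence \eqref{eq:master} gives
$R_n(g)\ge c_m\Psi_m$.

In case (i), $\Psi_m/\Psi_1\le(\beta\delta)^{m-1}N^{1/2}\le Cn^{1-\eta(m-1)}$. The
supremum $\Psi$ is thus attained at a bounded $m$, and the lower bound follows. In
case (ii), for each fixed $M$ and all $m>M$ we have
$\Psi_m\le N^{\theta_M-\gamma}\Psi_M$. So $R_n(g)\ge c_MN^{\gamma-\theta_M}\Psi$.
Since $\theta_M\to\gamma$ and $N\le Cn^2$, we obtain $R_n(g)\ge n^{-o(1)}\Psi$.

In case (iii), fix $\ve\in(0,1)$ and take $m=\lceil\ve\log n\rceil$. Then
\[
m^{\theta_m}a_m\ge m^\gamma\delta\,(Cn^2)^{-1/(2m)}\ge c_\ve\delta_*,
\qquad\text{so}\qquad A_m\ge\min(\tau,c_\ve\delta_*).
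\]
Put $r=c_0\beta A_m$. Since $\beta\tau\ge1$ and $\beta\delta_*\to\infty$, we have
$r\ge c_0$ for large $n$. For the softmax, Lemma~\ref{lem:diff}(c) gives
$\Gamma_m(r)\ge c^mr$. For general $g$, the hypothesis
$\beta\min(\delta,\tau)\ge(\log n)^5$ gives $r\ge C_1m^4$ for large $n$, and
Lemma~\ref{lem:diff}(b) gives the same bound. By \eqref{eq:master},
\[
R_n(g)\ge c^mA_m/\tau\ge c_\ve\,n^{-C\ve}\min(1,\delta/\tau).
\]
As $\ve$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The lower bounds are part of Theorem~\ref{thm:lower}. We prove the upper bounds.

\textbf{Step 1: Reduction, and part (iii).} If $|\hat I-I|\le rI$ with $r\le1/2$,
then $\hat D$ has error at most $2r$. By Lemma~\ref{lem:W}, the constant estimator
$0$ always has error at most $C\log n$, and we use it when our bound $r$ exceeds
$1/2$. The extra logarithm is harmless in (ii) and (iii). It is not needed in (i),
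where $\Psi\le\beta\delta\to0$. It thus suffices to bound the relative error of
$\hat I$. Relative errors of order $1/n$, such as the one from restricting to $B$,
are negligible, because $\Psi_1$ and $\delta/\tau$ are at least $cn^{-1/2}$.

For (iii), suppose first that $\delta_*\le c\tau$ with $c$ small, and take $M=0$.
On the event \eqref{eq:pilot} we have $|\hat f-f|\le C(\delta_*/\tau)\bar f$ for
$f=p,q$. The softmax is $1$-Lipschitz, so
$|F(\hat p,\hat q)-F(p,q)|\le CW\delta_*/\tau$ on $B$. Lemma~\ref{lem:W} gives
relative error $C\delta_*/\tau$. If $\delta_*>c\tau$, the constant estimator
suffices. This proves (iii).

From now on $\beta\delta_*\to0$, and in particular $\delta_*=o(\tau)$. We condition
on pilots satisfying \eqref{eq:pilot}, and write $\|\cdot\|_2$ for the conditional
$L^2(\PR)$-norm. By Lemma~\ref{lem:pilot} and Markov's inequality, it suffices to
bound $\|\hat I-I\|_2/I$.

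\textbf{Step 2: One Taylor term.} Consider $T$ in \eqref{eq:T}. If $m=1$, then
Lemmas~\ref{lem:W} and~\ref{lem:taylor} give
\[
\|\hat T-T\|_2^2\le\frac{C\tau}n\int_BF_{ik}^2\,\mu_{f_1}^2
\le\frac C{n\tau}\int_BW^2\le CI^2\Psi_1^2 .
\]

Let $2\le m\le\log n$, so that the block size satisfies $n'\ge cn/m$. Put
$\Lambda=\beta^mI/(\beta\tau)$. By \eqref{eq:kde} and \eqref{eq:pilot}, on $B$,
\[
|\E Z_{l,j}|\le Ch_j^s\mu_{f_l},\qquad\sum_{j\ge0}\E Z_{l,j}=f_l-\hat f_l .
\]
The blocks are independent. Therefore $T=\sum_{\mathbf j}\E T_{\mathbf j}$ and
$|\E T_{\mathbf j}|\le C^m\Lambda\,\mathsf b(\mathbf j)$.

Next write $T_{\mathbf j}-\E T_{\mathbf j}=\sum_{S\ne\emptyset}T_{\mathbf j,S}$,
where $T_{\mathbf j,S}$ has the factors $Z_{l,j_l}-\E Z_{l,j_l}$ for $l\in S$ and
$\E Z_{l,j_l}$ for $l\notin S$. This is an average of $(n')^{|S|}$ uncorrelated
variables. Each arises from the function
\[
(x_l)_{l\in S}\mapsto\int_BF_{ik}(x)\prod_{l\notin S}\E Z_{l,j_l}(x)
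\prod_{l\in S}K^{(j_l)}(x-x_l)\,dx
\]
by inserting independent observations and centering in every argument. Centering
does not increase the second moment. For $X\sim f$, the Cauchy--Schwarz inequality
and \eqref{eq:kde} give
\[
\E|K^{(j)}(x-X)K^{(j)}(y-X)|\le
C\tau\mu_f(x)\mu_f(y)h_j^{-d}\,\mathbf 1\{|x-y|\le4h_j\}.
\]
Lemma~\ref{lem:taylor} absorbs all the factors $\mu_{f_l}$. By Lemma~\ref{lem:W},
\[
\int_B\int_BW(x)W(y)\mathbf 1\{|x-y|\le4h\}\,dx\,dy\le CI^2h^d/V .
\]
Taking $h=\min_{l\in S}h_{j_l}$, we find
$\|T_{\mathbf j,S}\|_2\le C^m\Lambda\,\mathsf v_S(\mathbf j)$.

An index in $\mathcal J$ contributes its noise to the error, and an index outside
$\mathcal J$ contributes its mean. The definition of $\mathcal J$ therefore gives
\[
\|\hat T-T\|_2\le C^m\Lambda\sum_{S\ne\emptyset}\sum_{\mathbf j}
\min\{\mathsf b(\mathbf j),\mathsf v_S(\mathbf j)\}.
\]
Each coordinate outside $S$ sums to $\sum_jh_j^s\le C\delta_*$. Hence
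\begin{equation}\label{eq:order}
\frac{\|\hat T-T\|_2}I\le\frac{(C\beta)^m}{\beta\tau}
\sum_{l=1}^m\delta_*^{m-l}\,\Sigma_{l,m},
\end{equation}
where
\[
\Sigma_{l,m}:=\sum_{\mathbf j\in\N_0^l}\min\Big\{\prod_{i=1}^lh_{j_i}^s,\
\Big(\frac{\min_ih_{j_i}^d}V\prod_{i=1}^l\frac{m\tau}{nh_{j_i}^d}\Big)^{1/2}\Big\}.
\]
There are $m+1$ terms of order $m$, so \eqref{eq:order} also bounds their sum. The
sums $\Sigma_{l,m}$ are estimated in Lemma~\ref{lem:sums} below.

\textbf{Step 3: Part (i).} Choose a fixed $M$ with $(C\beta\delta_*)^{M+1}\le1/n$
for large $n$. By Lemmas~\ref{lem:W} and~\ref{lem:taylor}, the Taylor remainder is
negligible. By Lemma~\ref{lem:sums}(a), a summand with $l\ge2$ contributes at most
$C_M(\beta\delta_*)^{m-l}\Psi_l$ to \eqref{eq:order}. The summand $l=1$
contributes at most $C_M(\beta\delta_*)^{m-1}\Psi_1\log n=o(\Psi_1)$, because
$m\ge2$. The total relative error is at most $C_M\Psi$.

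\textbf{Step 4: Part (ii).} Let $M$ be the integer part of $\log n$. Again
$(C\beta\delta_*)^{M+1}\le1/n$ for large $n$. Fix $\ve\in(0,1)$, and choose $m_0$
with $\theta_{m_0}-\gamma\le\ve$. We have $N\ge1$ for large $n$, and
$\theta_l\ge\theta_m$ for $l\le m$. So Lemma~\ref{lem:sums}(b) bounds
\eqref{eq:order} by
\[
\frac{(C_\ve\beta\delta_*)^mN^{-\theta_m}}{\beta\tau}\,n^\ve\log n .
\]
For $m\le m_0$ this is at most $C_\ve\Psi n^\ve(\log n)^{m_0+1}$. For $m>m_0$ it is
at most $N^\ve$ times its value at $m_0$, since $C_\ve\beta\delta_*\le1$ for large
$n$. Summing over $m\le\log n$ and using $N\le Cn^2$, we obtain a relative error
of at most $n^{4\ve}\Psi$ for large $n$. As $\ve$ is arbitrary, (ii) follows. \qed

\subsection{Bounds for the sums over scales}

\begin{lemma}\label{lem:sums}
Let $\beta\delta_*\to0$ and let $n$ be large.
\begin{itemize}
\item[(a)] If $m\le M$, then $\Sigma_{l,m}\le C_M\delta^lN^{-\theta_l}$ for
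$2\le l\le m$, and $\Sigma_{1,m}\le C_M\delta N^{-1/2}\log n$.
\item[(b)] If $1\le l\le m\le\log n$ and $\ve\in(0,1)$, then
$\Sigma_{l,m}\le(C_\ve\delta_*)^lN^{-\theta_l}n^\ve\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $h_{j_i}=a_l^{1/s}2^{-y_i}$ and $\bar y=\sum_iy_i$. The vector $y$ ranges
over a subset of a translate of $\mathbb Z^l$. By \eqref{eq:am},
$a_l^{2l+(l-1)d/s}=(\tau/n)^l/V$. Each summand is therefore at most
\[
m^{l/2}a_l^l\,2^{-\varphi(y)},\qquad
\varphi(y):=\max\Big\{s\bar y,\ \frac d2\big(\max_iy_i-\bar y\big)\Big\}.
\]
Let $l\ge2$. If $\bar y>0$, then $\varphi(y)>0$. If $\bar y\le0$, then
$\max_iy_i\ge\bar y/l\ge\bar y$, with equality throughout only for $y=0$. As
$\varphi$ is continuous and positively homogeneous, $\varphi(y)\ge c_l|y|$. The sum
is thus at most $C_Ma_l^l=C_M\delta^lN^{-\theta_l}$. For $l=1$ we have
$\Sigma_{1,m}=\sum_j\min(h_j^s,\sqrt m\,a_1)\le C_Ma_1\log n$, because $h_0\le1$ and
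$a_1\ge c/n$.

(b) Put $N_*=V\delta_*^{-d/s}\ge N/\log n$ and $t=\sum_ij_i$. We have
$m\tau/(nh_j^d)\le\delta_*^22^{jd}$ and
$\min_ih_{j_i}^d/V\le N_*^{-1}2^{-dt/l}$. Each summand is therefore at most
\[
\delta_*^l\min\big\{2^{-st},\,N_*^{-1/2}2^{d(1-1/l)t/2}\big\}.
\]
As functions of real $t$, the first entry decreases and the second does not. They
cross at the value $N_*^{-\theta_l}$. The minimum is hence at most
\[
\min\{2^{-st},N_*^{-\theta_l}\}\le2^{-\ve st}N_*^{-(1-\ve)\theta_l}.
\]
Summing over $\mathbf j$ gives $(C_\ve\delta_*)^lN_*^{-(1-\ve)\theta_l}$. The claim
follows from $\theta_l\le1/2$ and $1\le N\le Cn^2$.
\end{proof}

\end{document}
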